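\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}
\usepackage[ruled,vlined]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\title{Exact rates of codifferential descent in convex and global DC optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An iteration of Demyanov's method of codifferential descent projects the origin onto a convex set of affine functions
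and moves along the result. We find the exact worst-case rates of this iteration in two settings. In the first part the
objective is convex with a $\nu$-H\"older gradient, the hypodifferential is the convex hull of the linearizations at
all iterates so far, and the step is chosen by a Wolfe line search. This descent method uses neither extrapolation nor
smoothness constants. We prove that its worst-case error after $n$ iterations has order
$n^{-\min\{(1+3\nu)/2,\ 3(1+\nu)/4\}}$, up to a logarithm at $\nu = 1/3$. It thus attains the optimal rate of
first-order methods for $\nu < 1/3$, nonsmooth functions included. For a Lipschitz gradient its rate is exactly
$n^{-3/2}$, where only $\mathcal{O}(1/n)$ was known. In the second part we show that global codifferential descent with
a steepest choice of the concave piece converges to the global infimum of every DC function on $\R^d$ that is bounded
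below. The residual of the global optimality condition decreases at the sharp rate $n^{-3/2}$ in any dimension, while
for the two existing versions of the method the sharp rate is $1/n$.
\end{abstract}

\section{Introduction}

Codifferentials, introduced by Demyanov (see \cite{DemRub}), approximate a nonsmooth function by maxima and minima of
affine functions. The associated method of codifferential descent (MCD) obtains its search directions by projecting the
origin onto sets of such affine functions. Its convergence to stationary points was analysed in \cite{DolMCD}.
Dolgopolik \cite{Dol} proved two results on its global performance. For convex functions the method, then called the
method of hypodifferential descent (MHD), has the rate $\mathcal{O}(1/n)$. For nonconvex piecewise affine functions both
the MCD and a version without line search, the method of global codifferential descent (MGCD), reach a global minimizer
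in finitely many steps. The same paper asks for sharp bounds on the number of steps, and for a comparison of the two
versions. A Nesterov-type modification with the rate $\mathcal{O}(1/n^2)$ was later given in \cite{DolHypo}, but the
general bound for the descent method itself remained $\mathcal{O}(1/n)$.

Our goal is to find out how fast these methods really are. The first part concerns convex functions. The analysis in
\cite{Dol} treats the MHD as an analogue of the gradient method, which it becomes for the smallest hypodifferential of a
smooth function. We study the largest one that the iterates certify, the convex hull of the linearizations at all of
them. For a $\nu$-H\"older gradient we prove (Theorem~\ref{Thm_Main}) that the worst-case error then has the exact order
$n^{-\gamma(\nu)}$, up to a logarithm at $\nu = 1/3$, where
\begin{equation} \label{Gamma}
  \gamma(\nu) = \begin{cases} (1 + 3\nu)/2, & 0 \le \nu \le 1/3, \\ 3(1 + \nu)/4, & 1/3 \le \nu \le 1. \end{cases}
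\end{equation}
The exponent of the universal gradient method is $(1 + \nu)/2$, and the optimal exponent of first-order methods is
$(1 + 3\nu)/2$ \cite{NY,Nesterov}. So memory alone accelerates the MHD for every $\nu > 0$. The acceleration is complete
below $\nu = 1/3$ and provably incomplete above it.

This version of the MHD belongs to the oldest family of bundle methods. It is a conjugate subgradient method in the
sense of Wolfe \cite{Wolfe} and Lemar\'echal \cite{Lem}, with Demyanov's norm taking the place of their resets. Related
bundle implementations of the MCD appear in \cite{BGUT,TBK}. The guarantees known to us for the proximal bundle method
\cite{DG} and for the gradient method with memory \cite{NF} on smooth convex functions are $\mathcal{O}(1/n)$. Optimal
rates have been obtained with auxiliary sequences of points or with subspace searches \cite{NY,Lan,Nesterov,DT,JTZ}, and
the rate $n^{-1.27\ldots}$ with step sizes tuned to the Lipschitz constant \cite{AP}. We know of no earlier proof that a
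classical bundle descent method is faster than the gradient method on the whole smooth convex class. Our upper bound
uses Young's estimate for Stieltjes sums \cite{Young}, and our lower bound uses smooth convex interpolation \cite{THG}.

The second part concerns global minimization of arbitrary DC (difference-of-convex) functions, whose global
codifferentials were introduced in \cite{DolDC}. We change one rule of the MGCD, by choosing the concave piece with the
longest projection. The method then converges to the global infimum, the residual of the global optimality condition is
at most $(f(x_0) - \inf f)/(n + 1)^{3/2}$, and the error is halved every $\mathcal{O}(R^{2/3})$ steps, where $R \ge 1$
bounds the distance from the iterates to a minimizer. The MCD and the original MGCD can need order $R$ steps for this.
These bounds are sharp already for piecewise affine functions, which answers the two questions of \cite{Dol} in
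dimension-free form. For convex functions we also obtain a sharp superlinear rate. Superlinear convergence of a related
projection method was proved by Nurminski \cite{Nur}. The exponent $2/3$ occurs for the accelerated ball-oracle method of
\cite{Ball} too, but our steps are not confined to a ball.

Section~\ref{Sect_Prelim} fixes notation and recalls some tools. Section~\ref{Sect_Convex} is devoted to the convex case,
and Section~\ref{Sect_Global} to global DC optimization.

\section{Preliminaries}
\label{Sect_Prelim}

Let $\mathcal{H}$ be a real Hilbert space. We equip $\R \times \mathcal{H}$ with the norm
$\|(a, v)\|^2 = a^2 + \|v\|^2$. A weakly compact convex set $D \subset \R \times \mathcal{H}$ is a
\textit{hypodifferential} of $f$ at $x$ if the function
\[
  y \mapsto f(x) + \max_{(a, v) \in D} (a + \ip{v}{y - x})
\]
agrees with $f$ to first order along every ray from $x$. Following \cite{Dol}, we call $D$ \textit{amenable} if this
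function is a minorant of $f$. The element $p$ of least norm of a closed convex set $D$ satisfies
\begin{equation} \label{Projection}
  \ip{p}{q} \ge \|p\|^2 \quad \forall q \in D.
\end{equation}
Hence, if $p \ne 0$, then $p / \|p\|^2$ is the element of least norm of $\{ U \mid \ip{U}{q} \ge 1 \ \forall q \in D \}$.

For $\nu \in [0, 1]$ let $\mathcal{F}_\nu(L)$ be the class of continuous convex functions
$f \colon \mathcal{H} \to \R$ that have a minimizer $x^*$ and satisfy $\|g - g'\| \le L \|x - y\|^\nu$ for all
$g \in \partial f(x)$ and $g' \in \partial f(y)$, with $0^0 = 1$. For $\nu > 0$ these functions are differentiable. For
$\nu = 0$ they are Lipschitz continuous and may be nonsmooth. Put $\kappa = \nu / (1 + \nu)$. The next inequality is
standard.

\begin{lemma} \label{Lem_Holder}
If $f \in \mathcal{F}_\nu(L)$, $g \in \partial f(x)$ and $g' \in \partial f(y)$, then
$\|g' - g\| \le 2 L^{1 - \kappa} E^\kappa$, where $E = f(y) - f(x) - \ip{g}{y - x}$.
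\end{lemma}

\begin{proof}
Let $\nu > 0$, and let $e$ be a unit vector in the direction of $g' - g$. For $t > 0$ one has
\[
  f(x) + \ip{g}{y - te - x} \le f(y - te) \le f(y) - t \ip{g'}{e} + L t^{1 + \nu}.
\]
Thus $\|g' - g\| \le E / t + L t^\nu$. Let $t$ tend to $(E / L)^{1 / (1 + \nu)}$. The case $\nu = 0$ is trivial.
\end{proof}

\begin{lemma} \label{Lem_Interp}
Let a finite family $(x_i, g_i, f_i) \in \R^d \times \R^d \times \R$ satisfy $\|g_i\| \le G$ and
\[
  f_i - f_j - \ip{g_j}{x_i - x_j} \ge \frac{1}{2 L} \|g_i - g_j\|^2 \quad \forall i, j.
\]
Then there is a convex function $f$ with $f(x_i) = f_i$ and $\nabla f(x_i) = g_i$, whose gradient is $\nu$-H\"older
with constant $L^\nu (2G)^{1 - \nu}$ for every $\nu \in [0, 1]$.
\end{lemma}

\begin{proof}
By \cite[Theorem~4]{THG} the data are interpolated by a convex function $F$ with an $L$-Lipschitz gradient. Add to its
conjugate $F^*$ the indicator of the ball of radius $G$, and let $f$ be the conjugate of the sum. The sum is
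$(1/L)$-strongly convex, equals $F^*$ at $g_i$, and has the subgradient $x_i$ there. So $f$ interpolates the data, and
$\|\nabla f(x) - \nabla f(y)\| \le \min\{ L \|x - y\|, 2G \}$.
\end{proof}

\section{Hypodifferential descent with accumulated hypodifferentials}
\label{Sect_Convex}

\subsection{The method and its rate}

The method is stated in Algorithm~\ref{Alg_MHD}. If $f$ is differentiable, then $D_n$ is an amenable hypodifferential of
$f$ at $x_n$, since the corresponding function lies between $f$ and its tangent at $x_n$. Step~3 is then the
direction-finding step of \cite[Algorithm~2]{Dol}. Step~4 supplements the Armijo inequality used there with the usual
curvature condition. It can always be carried out: take a minimizer of
$f(x_n - \alpha v_n) + \sigma \alpha \rho_n^2$ over $\alpha \ge 0$, and a subgradient certifying its optimality. A null
step $\alpha_n = 0$ can occur only where $f$ is not differentiable, since $\ip{g_n}{v_n} \ge \rho_n^2$ by
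\eqref{Projection}.

\begin{algorithm}[t]
\caption{The MHD with accumulated hypodifferentials.} \label{Alg_MHD}

\noindent\textit{Step}~1. Choose $x_0$, $g_0 \in \partial f(x_0)$, $\sigma \in (0, 1/2)$ and $\eta \in (\sigma, 1)$. Put
$n := 0$.

\noindent\textit{Step}~2. Put
$D_n = \co\{ (f(x_k) + \ip{g_k}{x_n - x_k} - f(x_n), g_k) \mid 0 \le k \le n \}$.

\noindent\textit{Step}~3. Find the element $p_n = (a_n, v_n)$ of least norm of $D_n$, and put $\rho_n = \|p_n\|$. If
$\rho_n = 0$, stop.

\noindent\textit{Step}~4. Find $\alpha_n \ge 0$ and $g_{n + 1} \in \partial f(x_{n + 1})$, where
$x_{n + 1} = x_n - \alpha_n v_n$, such that
\[
  f(x_{n + 1}) \le f(x_n) - \sigma \alpha_n \rho_n^2, \qquad \ip{g_{n + 1}}{v_n} \le \eta \rho_n^2,
\]
and also $\ip{g_{n + 1}}{v_n} \ge - \eta \rho_n^2$ if $\alpha_n > 0$.

\noindent\textit{Step}~5. Put $n := n + 1$ and return to Step~2.
\end{algorithm}

Let $\gamma = \gamma(\nu)$ be given by \eqref{Gamma}. Put $\ell(n) = \ln^{4/3}(en)$ if $\nu = 1/3$, and $\ell(n) = 1$
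otherwise.

\begin{theorem} \label{Thm_Main}
Let $\nu \in [0, 1]$, $L > 0$ and $n \ge 1$.
\begin{enumerate}
\item[(i)] If $f \in \mathcal{F}_\nu(L)$, and a run of Algorithm~\ref{Alg_MHD} satisfies $\|x_k - x^*\| \le R$ for
$k \le n$, then
\[
  f(x_n) - f(x^*) \le C L \ell(n) n^{-\gamma},
\]
where $C$ depends only on $\nu$, $\sigma$, $\eta$ and $R$.

\item[(ii)] There are $d$, a function $f \in \mathcal{F}_\nu(L)$ on $\R^d$, and a run of Algorithm~\ref{Alg_MHD} with
$\|x_k - x^*\| \le 1$ for $k \le n$, such that
\[
  f(x_n) - f(x^*) \ge c L n^{-\gamma},
\]
where $c > 0$ depends only on $\sigma$ and $\eta$.
\end{enumerate}
\end{theorem}

\begin{remark}
The assumption on $R$ holds if the initial sublevel set is bounded, as in \cite{Dol}. Applying the method to
$x \mapsto f(Rx)$ amounts to using the norm $a^2 / R^2 + \|v\|^2$. With this norm the two bounds have the order
$L R^{1 + \nu} n^{-\gamma}$, with constants independent of $R$. The theorem counts iterations, each consisting of one
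projection and one line search. Trial points of the line search are neither counted nor stored.
\end{remark}

\subsection{The upper bound}

Write $f_k = f(x_k)$, $\Delta_k = f_k - f(x^*)$ and $\delta_k = f_k - f_{k + 1}$. It is convenient to invert the
projections. Put
\[
  U_k = (u_k, h_k) = p_k / \rho_k^2, \qquad \beta_k = \alpha_k \rho_k^2.
\]
Then $u_k \le 0$ and
\begin{equation} \label{Basic}
  x_{k + 1} = x_k - \beta_k h_k, \quad 0 \le \beta_k \le \delta_k / \sigma, \quad
  \ip{g_k}{h_k} \ge 1, \quad \ip{g_{k + 1}}{h_k} \le \eta.
\end{equation}
The affine map $T_{ij}(a, v) = (a + f_i - f_j + \ip{v}{x_j - x_i}, v)$ takes $D_i$ into $D_j$ for $i < j$. Moreover,
$D_{k + 1}$ is the convex hull of $T_{k, k + 1} D_k$ and $(0, g_{k + 1})$.

\begin{lemma} \label{Lem_Proj}
As long as the method does not stop, the following statements hold:
\begin{enumerate}
\item[(a)] $\rho_{k + 1} \le \rho_k + \delta_k / \sigma$;
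\item[(b)] $\|U_j - U_i\|^2 \le \|U_j\|^2 - \|U_i\|^2 + 2 \|U_i\| \|U_j\| \|x_j - x_i\|$ for $i < j$;
\item[(c)] either $\ip{g_{k + 1}}{h_{k + 1}} = 1$, or
$\|U_{k + 1} - U_k\| \le 3 \delta_k / (\sigma \rho_k \rho_{k + 1})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T = T_{k, k + 1}$. One has $\|T p_k - p_k\| = |\delta_k - \alpha_k \|v_k\|^2| \le \delta_k / \sigma$, which
gives (a).

By \eqref{Projection}, $\ip{U_j}{T_{ij} p_i} \ge 1$. Drop the nonpositive term $u_j (f_i - f_j)$ and divide by
$\rho_i^2$. This gives $\ip{U_j}{U_i} \ge \|U_i\|^2 - \|U_i\| \|U_j\| \|x_j - x_i\|$, which is (b).

Suppose that $\ip{g_{k + 1}}{h_{k + 1}} > 1$. By \eqref{Projection} the point $(0, g_{k + 1})$ then has zero weight in
$p_{k + 1}$, so $p_{k + 1} = T q$ with $q \in D_k$. Put $z = (z', z'') = Tq - T p_k$. Then
$q - p_k = (z' - \ip{z''}{x_{k + 1} - x_k}, z'')$, and the inequality $\ip{p_k}{q - p_k} \ge 0$ yields
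\[
  \ip{p_k}{z} \ge - |a_k| \|x_{k + 1} - x_k\| \|z\| \ge - \delta_k \|z\| / \sigma.
\]
Since $T p_k \in D_{k + 1}$, one also has $\ip{p_{k + 1}}{z} \le 0$. Therefore
$\|z\|^2 \le - \ip{T p_k}{z} \le 2 \delta_k \|z\| / \sigma$, and $\|p_{k + 1} - p_k\| \le 3 \delta_k / \sigma$. It remains
to use the identity $\|U_{k + 1} - U_k\| = \|p_{k + 1} - p_k\| / (\rho_k \rho_{k + 1})$.
\end{proof}

Let us explain how these facts will be used. Denote
\[
  B(i, j) = \ip{g_j}{h_j - h_i}.
\]
By \eqref{Basic}, $B(k, k + 1) \ge 1 - \eta$. So the Stieltjes sum $\sum_k B(k, k + 1)$ grows linearly with the number
of steps. On the other hand, (b) bounds the quadratic variation of $h_k$ along every subsequence of the iterations. This
is what memory provides. If the gradients vary slowly, the two properties are incompatible. The comparison is made by the
following form of Young's argument \cite{Young}.

\begin{lemma} \label{Lem_Young}
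Let $t_{k + 1} - t_k \ge 1 / N$ for all $k$, and let $\psi \ge 0$ be nondecreasing. Fix $i < j$, and suppose that
$|\ip{g_{j'} - g_k}{h_k - h_{i'}}| \le \psi(t_{j'} - t_{i'})$ whenever $i \le i' < k < j' \le j$. Then
\[
  \Big| B(i, j) - \sum_{k = i}^{j - 1} B(k, k + 1) \Big| \le 2 (t_j - t_i) \int_0^N \psi(1 / y) \, dy.
\]
\end{lemma}

\begin{proof}
Put $\tau = t_j - t_i$. A partition of $\{ i, \ldots, j \}$ with $m$ interior points has an interior point $k$ whose
neighbours $i'$, $j'$ satisfy $t_{j'} - t_{i'} \le 2 \tau / m$. Deleting $k$ changes the sum of $B$ over the partition by
\[
  B(i', j') - B(i', k) - B(k, j') = \ip{g_{j'} - g_k}{h_k - h_{i'}}.
\]
Delete the $j - i - 1 \le N \tau$ interior points one by one. The total change is at most
$\sum_{1 \le m \le N \tau} \psi(2 \tau / m) \le \int_0^{N \tau} \psi(2 \tau / s) \, ds$. Substitute $s = 2 \tau y$.
\end{proof}

In the rest of this subsection $C$, $C_0$ and $C_1$ depend only on $\nu$, $\sigma$, $\eta$ and $R$, and $C$ may change from
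line to line. By Lemma~\ref{Lem_Proj}(a) the sequence
\[
  \Phi_k = \rho_k + \Delta_k / \sigma
\]
does not increase. Amenability gives
$\Delta_k \le - a_k + \ip{v_k}{x_k - x^*} \le \sqrt{1 + R^2} \rho_k$. Hence $\rho_k \le \Phi_k \le C \rho_k$.

\begin{proposition} \label{Prp_Phase}
Under the assumptions of Theorem~\ref{Thm_Main}(i), let $N \ge 1$, $m + N \le n$ and $\Phi_{m + N} \ge \Phi_m / 2 > 0$.
Then $\Phi_m \le C L \ell(N) N^{-\gamma}$.
\end{proposition}

\begin{proof}
Number the iterations $m, \ldots, m + N$ as $0, \ldots, N$. The method is invariant under multiplication of $f$ by a
positive constant, so we may suppose that $\Phi_0 = 1$. Put $\Lambda = L^{1 - \kappa}$. Then $\Delta_k \le 1$ and
$\|U_k\| = 1 / \rho_k \le C$. By \eqref{Basic}, $\|x_j - x_i\| \le C (f_i - f_j)$ for $i < j$. Lemma~\ref{Lem_Holder} with
$x = x^*$ gives $\|g_k\| \le 2 \Lambda$.

Define $t_k = k / N + \|U_k\|^2 - C f_k$ with a sufficiently large $C$. By Lemma~\ref{Lem_Proj}(b),
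\begin{equation} \label{Clock}
  t_j - t_i \ge \frac{j - i}{N} + (f_i - f_j) + \|h_j - h_i\|^2 \quad (i < j), \qquad t_N - t_0 \le C.
\end{equation}
Put
\[
  I = \int_0^N \min\{ 1, (N / y^2)^\kappa \} \, y^{-1/2} \, dy \ge 1.
\]
We shall show that the assumption
\begin{equation} \label{Absurd}
  \Lambda I \le \varepsilon N
\end{equation}
is contradictory for a sufficiently small constant $\varepsilon \in (0, 1]$. The main step is to derive from it that
\begin{equation} \label{GradVar}
  \|g_j - g_i\| \le C_1 \Lambda \min\big\{ 1, \big( N (t_j - t_i)^2 \big)^\kappa \big\} \quad (0 \le i < j \le N).
\end{equation}
For $\nu = 0$ this is trivial, so let $\nu > 0$. Then there are no null steps, and $\ip{g_{k + 1}}{h_k} \ge - \eta$. By
Lemma~\ref{Lem_Proj}(c), \eqref{Clock} and the inequality $\Lambda \le N$,
\begin{equation} \label{OneStep}
  B(k, k + 1) \le \max\{ 2, C \Lambda \delta_k \} \le C_0 N (t_{k + 1} - t_k).
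\end{equation}
We prove \eqref{GradVar} together with
\begin{equation} \label{Bbound}
  B(i, j) \le (C_0 + 1) N (t_j - t_i)
\end{equation}
by induction on $j - i$.

Suppose first that \eqref{Bbound} holds for all pairs $(k, j)$ with $i \le k < j$. Since
$- \ip{g_j}{h_k} \le B(k, j)$, relations \eqref{Basic} and \eqref{Clock} give
\begin{align*}
  f_i - f_j - \ip{g_j}{x_i - x_j} &= \sum_{k = i}^{j - 1} \big( \delta_k - \beta_k \ip{g_j}{h_k} \big) \\
  &\le (f_i - f_j) \Big( 1 + \frac{C_0 + 1}{\sigma} N (t_j - t_i) \Big)
  \le \frac{C_0 + 2}{\sigma} N (t_j - t_i)^2.
\end{align*}
Lemma~\ref{Lem_Holder} and the bound $\|g_k\| \le 2 \Lambda$ now yield \eqref{GradVar} for $(i, j)$, with a constant
$C_1$ determined by $C_0$ and $\sigma$.

Suppose next that \eqref{GradVar} holds for all pairs shorter than $(i, j)$. By \eqref{Clock}, Lemma~\ref{Lem_Young}
applies with $\psi(s) = C_1 \Lambda \min\{ 1, (N s^2)^\kappa \} s^{1/2}$. In view of \eqref{Absurd} it gives
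\begin{equation} \label{Remainder}
  \Big| B(i, j) - \sum_{k = i}^{j - 1} B(k, k + 1) \Big| \le 2 C_1 \varepsilon N (t_j - t_i).
\end{equation}
If $2 C_1 \varepsilon \le 1$, then \eqref{OneStep} and \eqref{Remainder} imply \eqref{Bbound} for $(i, j)$. This
completes the induction.

Thus \eqref{GradVar}, and with it \eqref{Remainder}, holds for all pairs and all $\nu \in [0, 1]$. For the pair $(0, N)$
one obtains
\[
  (1 - \eta) N \le \sum_{k = 0}^{N - 1} B(k, k + 1) \le B(0, N) + C \varepsilon N
  \le C \Lambda + C \varepsilon N \le C \varepsilon N,
\]
which is false for small $\varepsilon$. Consequently $N \le C \Lambda I$.

Splitting the integral at $y = \sqrt{N}$ shows that
\[
  I \le C N^{1/2 - \kappa} \ \ (\kappa < \tfrac14), \qquad
  I \le C N^{1/4} \ln(eN) \ \ (\kappa = \tfrac14), \qquad
  I \le C N^{1/4} \ \ (\kappa > \tfrac14).
\]
Now $\kappa = 1/4$ means $\nu = 1/3$, and
\[
  \frac{1/2 + \kappa}{1 - \kappa} = \frac{1 + 3\nu}{2}, \qquad \frac{3/4}{1 - \kappa} = \frac{3(1 + \nu)}{4}.
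\]
So $N \le C L^{1 - \kappa} I$ implies $N^\gamma \le C L \ell(N)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm_Main}(i)]
We may suppose that $\Phi_n > 0$. For $i \ge 0$ the indices $k \le n$ with
$2^i \Phi_n \le \Phi_k < 2^{i + 1} \Phi_n$ are consecutive. If there are $N + 1 \ge 1$ of them, then
Proposition~\ref{Prp_Phase} gives
\[
  N \le C \big( L \ell(n) / (2^i \Phi_n) \big)^{1 / \gamma}.
\]
The same bound, with a larger $C$, holds for $N + 1$, because $2^i \Phi_n \le \Phi_0 \le C \|g_0\| \le C L$. Summation
over $i$ gives $n \le C (L \ell(n) / \Phi_n)^{1 / \gamma}$. Finally, $\Delta_n \le \Phi_n$.
\end{proof}

\subsection{The lower bound}

For $\nu > 1/3$ the general lower bound for first-order methods is too weak, and an example adapted to the method is
needed. In our example the gradient turns slowly from one coordinate axis to the next, and each turn takes order
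$\sqrt{n}$ iterations. We begin with two curves that describe the gradient and the search direction.

Let $e_0, e_1, \ldots$ be orthonormal, and put $\vartheta = 1/24$. For $q \in [0, 1]$ define
\[
  \varphi(q) = \begin{cases} 1 + \vartheta \min\{ q, 1/2 - q \}, & q \le 1/2, \\ 2 - 2q, & q \ge 1/2, \end{cases}
  \qquad \overline{\varphi}(q) = \max\{ 1, \varphi(q) \}.
\]
For $t \in [0, 1]$ put $\pi(t) = e_1$ and $\xi(t) = t e_1$. Call $T_m = (m + 1)/2$, $m \ge 1$, the \textit{nodes}, and let
$\mathcal{T}$ be the set of nodes. On the $m$th \textit{arc} $[T_m, T_{m + 1}]$ put
\[
  \pi(t) = \varphi(q) e_m + q e_{m + 1}, \qquad
  \xi(t) = e_1 + \ldots + e_{m - 1} + \overline{\varphi}(q) e_m + q e_{m + 1},
\]
where $q \in [0, 1]$ is related to $t$ by
\[
  t = T_m + \int_0^q \big( \varphi(r) \overline{\varphi}'(r) + r \big) \, dr.
\]
The integrand lies in $[\vartheta, 1]$, and its integral over $[0, 1]$ equals $1/2$. Hence $\pi$ and $\xi$ are well
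defined and Lipschitz continuous, and $\ip{\pi(t)}{\xi'(t)} = 1$ almost everywhere. The function $\ip{\pi(t)}{\xi(t)}$ is
bounded and Lipschitz continuous. It equals $t$ on $[0, 1]$ and is at least $1$ afterwards. Denote
\[
  S(t, s) = \ip{\pi(t)}{\xi(s) - \xi(t)}.
\]
In this subsection $C$, $c > 0$ and the constants in $\mathcal{O}(\cdot)$ are absolute, unless stated otherwise.

\begin{lemma} \label{Lem_Curves}
One has $|S(t, s) - (s - t)| \le C (s - t)^2$. Furthermore,
\begin{align}
  S(t, s) &\ge \vartheta \min\{ s - t, \dist(t, \mathcal{T}) \} && \text{for } s \ge t, \label{Past} \\
  S(t, s) &\le - \vartheta \min\{ t - s, 1/2 \} && \text{for } s \le t. \label{Future}
\end{align}
\end{lemma}

\begin{proof}
The first claim follows from $S(t, s) = s - t + \int_t^s \ip{\pi(t) - \pi(r)}{\xi'(r)} \, dr$. The other two are clear for
$t \le 1$. Let $t$ lie on the $m$th arc and have the parameter $q$. If $s$ lies on the same arc and has the parameter $r$,
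then $|s - t| \le |r - q|$ and
\[
  S(t, s) = \varphi(q) \big( \overline{\varphi}(r) - \overline{\varphi}(q) \big) + q (r - q).
\]
Recall that $0 \le \varphi \le 2$, and that $\overline{\varphi} \ge 1$ is $\vartheta$-Lipschitz.

Let $r \ge q$. If $q \ge 3 \vartheta$, then $S \ge (q - 2 \vartheta)(r - q) \ge \vartheta (r - q)$. If $r \le 1/4$, then
again $S \ge \vartheta (r - q)$. In the remaining case $S \ge - 2 \vartheta q + q (1/4 - 3 \vartheta) = \vartheta q$. If
$s \ge T_{m + 1}$, then the $m$th coordinate of $\xi(s)$ equals $1$ and the next one is at least $1$. So
$S(t, s) \ge S(t, T_{m + 1})$. This proves \eqref{Past}.

Let $r \le q$. Then $- S \ge \vartheta (q - r)$, as one sees by considering $q \le 1/4$ and $q \ge 1/4$ separately. If
$s \le T_m$, then the $m$th coordinate $r'$ of $\xi(s)$ lies in $[0, 1]$, and the next one vanishes. Hence
\[
  - S(t, s) = - S(t, T_m) + \varphi(q) (1 - r') \ge \vartheta q + \varphi(q) (1 - r').
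\]
For $q \ge 1/2$ this is at least $\vartheta / 2$. For $q \le 1/2$ it is at least $\vartheta (q + 1 - r')$, and either
$r' = 0$ or $q + 1 - r' \ge t - s$. This proves \eqref{Future}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm_Main}(ii)]
We prove the lower bounds $c L n^{-3(1 + \nu)/4}$ and $c L n^{-(1 + 3\nu)/2}$ for every $\nu$. It suffices to do so for
one value of $L$, since $f$ can be multiplied by a constant. The first bound occupies Steps~1--4.

\textit{Step 1. The data.} Let $\varepsilon > 0$ be small and let $K$ be a large even integer. The required sizes depend
only on $\sigma$ and $\eta$. Put $N = K^2$, $\tau = K^{5/2} / \varepsilon$, $\pi_j = \pi(j / K)$ and $\xi_j = \xi(j / K)$.
We work in the span of $e_0, \ldots, e_{2K + 1}$. Define
\[
  g_0 = e_0, \qquad g_j = K \pi_j + \big( 1 - K \ip{\pi_j}{\xi_j} \big) e_0 \quad (1 \le j \le N).
\]
For $j \ge 1$ the coefficient of $e_0$ is nonpositive, and
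\begin{equation} \label{GradSize}
  \|g_j\| \le C K, \qquad \|g_i - g_j\| \le C \min\{ |i - j|, K \} \quad (i, j \ge 1).
\end{equation}
Start with $x_0 = 0$ and $f_0 = 0$, and write $E_{ji} = f_i - f_j - \ip{g_j}{x_i - x_j}$. Once $x_k$ and $f_k$ are known,
let $(u_k, h_k)$ solve
\begin{equation} \label{DualProblem}
  \min \ \tau^2 u^2 + \|h\|^2 \quad \text{s.t. } u E_{jk} + \ip{g_j}{h} \ge 1, \quad 0 \le j \le k.
\end{equation}
Write $h_k = \lambda_k (e_0 + \zeta_k)$ with $\zeta_k \perp e_0$, and for $k < N$ put
\[
  x_{k + 1} = x_k - b_k (e_0 + \zeta_k), \qquad f_{k + 1} = f_k - b_k / 2,
\]
where $b_0 = N$ and $b_k = 1$ for $k \ge 1$. Thus
\begin{equation} \label{Errors}
  E_{ji} = \begin{cases}
    \sum_{k = j}^{i - 1} b_k \big( \ip{g_j}{e_0 + \zeta_k} - \tfrac12 \big), & j < i, \\[1mm]
    \sum_{k = i}^{j - 1} b_k \big( \tfrac12 - \ip{g_j}{e_0 + \zeta_k} \big), & j > i.
  \end{cases}
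\end{equation}

\textit{Step 2. The projections.} We show by induction that the construction is well defined, and
\begin{equation} \label{Track}
  1 - C \varepsilon \le \lambda_k \le 1, \qquad \|\zeta_k - \xi_k\|_\infty \le C \varepsilon / K.
\end{equation}
Since $\|\pi_j\|_1 \le 2$, the second inequality implies that
\begin{equation} \label{Products}
  \ip{g_j}{e_0 + \zeta_k} = 1 + K S(j / K, k / K) + \mathcal{O}(\varepsilon) \quad (1 \le j \le N).
\end{equation}
For $k = 0$ one has $h_0 = e_0$. Let $k \ge 1$, and suppose that \eqref{Track} holds for smaller indices. Take
$\varepsilon$ so small that the error in \eqref{Products} is at most $1/8$. Only this consequence of the induction
hypothesis will be used, so the constant in \eqref{Track} does not grow with $k$.

Call $j \le k$ \textit{essential} if $j = 0$, $j = k$ or $j / K \in \mathcal{T}$. By \eqref{Past}, \eqref{Errors} and
\eqref{Products}, $E_{jk} \ge 0$ for all $j \le k$. For essential $j$ one also has $E_{jk} \le C K^2$. Indeed,
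$E_{0k} \le N$, while $S(T_m, s)$ is bounded for $s \ge T_m$ and vanishes for $s \ge T_{m + 1}$.

The pair $(0, e_0 + \xi_k)$ is feasible for \eqref{DualProblem} by \eqref{Past}. Hence $0 \le \tau u_k \le C \sqrt{K}$,
and $0 \le u_k E_{jk} \le C \varepsilon$ for essential $j$. The coordinate $\ip{h}{e_0}$ enters the constraint $j = 0$ with
the coefficient $1$, and all other constraints with nonpositive coefficients. Therefore
$\lambda_k = 1 - u_k E_{0k}$, which gives the first part of \eqref{Track}.

With $u_k$ and $\lambda_k$ fixed, $\zeta_k$ is the solution of least norm of
\begin{equation} \label{Reduced}
  K \ip{\pi_j}{\zeta - \xi_j} \ge c_j := \frac{1 - u_k E_{jk}}{\lambda_k} - 1, \quad 1 \le j \le k.
\end{equation}
Here $c_j \le C \varepsilon$ for all $j$, and $|c_j| \le C \varepsilon$ for essential $j$. Let $\zeta$ be the solution of
least norm of the essential constraints alone. We claim that $\|\zeta - \xi_k\|_\infty \le C \varepsilon / K$.

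The constraint at a node $T_i$ reads $\zeta^i \ge 1 + \mathcal{O}(\varepsilon / K)$, where $\zeta^i = \ip{\zeta}{e_i}$.
So the claim is clear if $k / K \le 1$ or if $k / K$ is a node. Let $k / K$ lie inside the $m$th arc and have the
parameter $q$. Then $q \ge 1 / K$, because $K$ is even. The coordinates $\zeta^i$ with $i < m$ are determined separately,
and those with $i > m + 1$ vanish. The pair $(\zeta^m, \zeta^{m + 1})$ has the least norm subject to
\[
  \zeta^m \ge 1 + \mathcal{O}(\varepsilon / K), \qquad
  \varphi(q) \zeta^m + q \zeta^{m + 1} \ge \varphi(q) \overline{\varphi}(q) + q^2 + \mathcal{O}(\varepsilon / K).
\]
Without the error terms the solution is $(\overline{\varphi}(q), q)$, with the multipliers
$\overline{\varphi}(q) - \varphi(q)$ and $1$. If $q \ge 1/4$, the constraint matrix has a bounded inverse. The errors then
translate the feasible set by $\mathcal{O}(\varepsilon / K)$, and move its point of least norm by at most as much. If
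$q \le 1/4$, the first constraint has the slack $\vartheta q \ge \vartheta / K$ at the unperturbed solution. For small
$\varepsilon$ the solution of the second constraint alone therefore satisfies the first one, and it differs from
$(\varphi(q), q)$ by $\mathcal{O}(\varepsilon / K)$. The claim is proved.

For inessential $j$, inequality \eqref{Past} gives $K \ip{\pi_j}{\xi_k - \xi_j} \ge \vartheta$. So for small
$\varepsilon$ the vector $\zeta$ satisfies all constraints \eqref{Reduced}. Thus $\zeta_k = \zeta$, and \eqref{Track}
holds.

\textit{Step 3. Interpolation.} By Lemma~\ref{Lem_Curves} and \eqref{Products}, for $j \ge 1$ and large $K$,
\begin{align*}
  \ip{g_j}{e_0 + \zeta_k} - \tfrac12 &\ge \tfrac38 && (k \ge j), \\
  \ip{g_j}{e_0 + \zeta_k} - \tfrac12 &\ge \tfrac38 + \tfrac78 (k - j) && (0 \le k - j \le cK), \\
  \tfrac12 - \ip{g_j}{e_0 + \zeta_k} &\ge \tfrac14 \min\{ j - k, cK \} && (k < j).
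\end{align*}
Substitution in \eqref{Errors} gives $E_{ji} \ge c \min\{ |i - j|, K \}^2$ for $i, j \ge 1$. The long first step gives
$E_{0i} \ge N / 2$ and $E_{i0} \ge N / 4$ for $i \ge 1$. Add the triple
\[
  x_* = x_N - N (e_0 + \xi_N), \qquad g_* = 0, \qquad f_* = f_N - N / 2.
\]
Then $E_{*j} = f_j - f_* \ge N / 2$. By \eqref{Past},
$E_{j*} = E_{jN} + N (\ip{g_j}{e_0 + \xi_N} - 1/2) \ge N / 2$.

In view of \eqref{GradSize}, Lemma~\ref{Lem_Interp} applies with an absolute constant $L$ and with $G = CK$. It yields
$F \in \mathcal{F}_\nu(C K^{1 - \nu})$ that interpolates all the data and has the minimizer $x_*$. Moreover,
$\|x_k - x_*\| \le C N \sqrt{K} \le \tau$ for small $\varepsilon$.

\textit{Step 4. The run.} Let $f(x) = F(\tau x)$. We check that the points $x_k / \tau$ form a run of
Algorithm~\ref{Alg_MHD} for $f$. Its $k$th set is $\co\{ (- E_{jk}, \tau g_j) \mid j \le k \}$. By \eqref{DualProblem} and
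the observation after \eqref{Projection}, its inverted projection is $(- u_k, h_k / \tau)$. So the step has the required
direction, with $\beta_k = b_k / \lambda_k$. The Armijo inequality reads $b_k / 2 \ge \sigma b_k / \lambda_k$, and it holds
for small $\varepsilon$. The curvature conditions read $|\ip{g_{k + 1}}{h_k}| \le \eta$. They hold because
Lemma~\ref{Lem_Curves} and \eqref{Products} give $\ip{g_{k + 1}}{h_k} = \mathcal{O}(\varepsilon + 1 / K)$.

The iterates stay within distance $1$ of the minimizer, and $f \in \mathcal{F}_\nu(L)$ with
$L = C K^{1 - \nu} \tau^{1 + \nu}$. For every $n \le N$ the error is at least
\[
  K^2 / 2 \ge c \varepsilon^2 L K^{-3(1 + \nu)/2}.
\]
Take the smallest admissible $K$ with $K^2 \ge n$. This proves the first lower bound.

\textit{Step 5. The classical bound.} The second bound holds for any descent method that moves in the span of the
computed gradients. We recall the smoothing construction (cf. \cite{NY,GN}). In $\R^{n + 1}$ put
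\[
  \mu = \tfrac18 (n + 1)^{-3/2}, \qquad
  F(x) = \max\Big\{ \|x\| - 2, \ \max_{1 \le i \le n + 1} (x^i - 2 \mu i) \Big\}.
\]
Let $f$ be the Moreau envelope of $F$ with the parameter $\mu$. Then $F - \mu / 2 \le f \le F$, $\|\nabla f\| \le 1$ and
$f \in \mathcal{F}_\nu(2 \mu^{-\nu})$.

Let $x \in V_k = \spn\{ e_1, \ldots, e_k \}$. At the point $y = x - \mu \nabla f(x)$ the affine pieces with $i > k + 1$ are
inactive. So $\nabla f(x) \in \partial F(y)$ lies in $V_{k + 1} + t y$ for some $t \ge 0$, and hence in $V_{k + 1}$. A
run from the origin therefore has $x_n \in V_n$, and $f(x_n) \ge - 2 \mu (n + 1) - \mu / 2$. Since
$\min f \le - (n + 1)^{-1/2}$, the error is at least $(n + 1)^{-1/2} / 2$. The initial sublevel set lies in the ball of
radius $2$ about the origin. The same argument applied to $x \mapsto f(4x)$ gives the bound $c L n^{-(1 + 3\nu)/2}$.
\end{proof}

\begin{remark}
Steps~1--4 work for any prescribed $\eta > 0$. So the exponent $3(1 + \nu)/4$ cannot be improved by tightening the
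tolerance of the line search to a smaller constant.
\end{remark}

\section{Codifferential descent and global DC optimization}
\label{Sect_Global}

\subsection{The residual of the global optimality condition}

Let $f = \underline{f} + \overline{f}$ be bounded below on $\R^d$, where $\underline{f}$ is a finite convex function and
\[
  \overline{f}(x) = \min_{j \in J} (b_j + \ip{w_j}{x}).
\]
The set $J$ may be infinite, so every DC function has this form. A \textit{global hypodifferential} is a closed convex
set $\underline{d} f(x) \subset \R^{d + 1}$ such that
\[
  \underline{f}(y) - \underline{f}(x) = \sup_{(a, v) \in \underline{d} f(x)} (a + \ip{v}{y - x}) \quad \forall y \in \R^d.
\]
For piecewise affine $f$ one can take the polytope used in \cite{Dol}. Let $(a_j(x), v_j(x))$ be the element of least
norm of the set
\[
  C_j(x) = \underline{d} f(x) + \big( b_j + \ip{w_j}{x} - \overline{f}(x), w_j \big),
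\]
and let $\rho_j(x)$ be its norm. If $a_j(x) < 0$, put $y_j(x) = x + v_j(x) / a_j(x)$. The MGCD of \cite{Dol} moves to the
point $y_j(x)$ with the least value of $f$. The MCD, taken here with all pieces ($\mu = + \infty$ in \cite{Dol}), minimizes
$f$ over all rays $x - \alpha v_j(x)$, $\alpha \ge 0$.

Denote $F_j = \underline{f} + b_j + \ip{w_j}{\cdot}$, so that $f = \min_j F_j$, and put $\chi(z) = \sqrt{1 + \|z\|^2}$.
Part~(a) of the next lemma is the global optimality condition of \cite{Dol,DolDC}.

\begin{lemma} \label{Lem_Ratio}
\begin{enumerate}
\item[(a)] One has $a_j(x) < 0$ if and only if $\inf F_j < f(x)$.
\item[(b)] In this case $y_j(x)$ is the unique maximizer of $(f(x) - F_j(y)) / \chi(y - x)$, the maximum equals
$\rho_j(x)$, and $v_j(x) \in \partial F_j(y_j(x))$.
\item[(c)] If $\delta = f(x) - F_j(y) > 0$ and $\delta (x - y) / \chi(y - x)^2 \in \partial F_j(y)$, then $y = y_j(x)$.
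\end{enumerate}
\end{lemma}

\begin{proof}
Omit $j$ and $x$ from $a_j(x)$, $v_j(x)$ and $\rho_j(x)$. By definition
\begin{equation} \label{Support}
  F_j(y) - f(x) = \sup_{(a', v') \in C_j(x)} (a' + \ip{v'}{y - x}).
\end{equation}
Let $a < 0$. Dividing \eqref{Projection} by $a$ shows that for $y = y_j(x)$ the supremum is attained at $(a, v)$, and
equals $- \rho^2 / |a| = - \rho \chi(y - x)$. For any $y$ one has
$F_j(y) - f(x) \ge a + \ip{v}{y - x} \ge - \rho \chi(y - x)$, and the last inequality is strict unless $y = y_j(x)$. This
proves (b) and half of (a).

Suppose that $a \ge 0$ and $F_j(y) < f(x)$ for some $y$. Then $\rho > 0$. Put $z = a (y - x) - v$. By \eqref{Projection}
and \eqref{Support}, $\ip{v'}{z} \le - \rho^2$ for all $(a', v') \in C_j(x)$. Hence $F_j(x + tz) \to - \infty$ as
$t \to + \infty$, which is impossible.

Under the assumption of (c) the subgradient inequality gives, for all $z$,
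\[
  f(x) - F_j(z) \le \delta \frac{1 + \ip{y - x}{z - x}}{\chi(y - x)^2} \le \frac{\delta}{\chi(y - x)} \chi(z - x).
\]
So $y$ maximizes the ratio in (b).
\end{proof}

It follows that the \textit{residual}
\begin{equation} \label{Residual}
  \rho(x) := \max_{y \in \R^d} \frac{f(x) - f(y)}{\chi(y - x)}
\end{equation}
vanishes exactly at the global minimizers, and equals $\max\{ \rho_j(x) \mid a_j(x) < 0 \}$ at all other points. Both maxima
are attained, since $f$ is continuous and bounded below.

\subsection{The steepest method}

Algorithm~\ref{Alg_Steep} differs from the MGCD only in the choice of $j(n)$. As in \cite{Dol}, an index with
$a_j(x_n) \ge 0$ may be discarded for good. If $f$ is convex and $J$ is a singleton, the two methods coincide. We write
$\Delta_n = f(x_n) - \inf f$, and keep the sequence constant after termination.

\begin{algorithm}[t]
\caption{The steepest MGCD.} \label{Alg_Steep}

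\noindent\textit{Step}~1. Choose $x_0 \in \R^d$ and put $n := 0$.

\noindent\textit{Step}~2. If $a_j(x_n) \ge 0$ for all $j \in J$, stop.

\noindent\textit{Step}~3. Among the indices with $a_j(x_n) < 0$ find an index $j(n)$ with the largest $\rho_j(x_n)$.

\noindent\textit{Step}~4. Put $x_{n + 1} = y_{j(n)}(x_n)$ and $n := n + 1$, and return to Step~2.
\end{algorithm}

\begin{theorem} \label{Thm_Global}
For any DC function that is bounded below, Algorithm~\ref{Alg_Steep} has the following properties.
\begin{enumerate}
\item[(i)] The residuals $\rho(x_n)$ do not increase, $\rho(x_n) \le \Delta_0 / (n + 1)^{3/2}$, and $\Delta_n \to 0$.
\item[(ii)] If $\|x_n - x^*\| \le R$ for all $n$ and a global minimizer $x^*$, then
\[
  \Delta_n \le 2^{- \lfloor n / m \rfloor} \Delta_0, \qquad m = \big\lfloor (4 + 4R^2)^{1/3} \big\rfloor.
\]
\item[(iii)] If $J$ is a singleton and $\|x_0 - x^*\| \le R$ for a minimizer $x^*$, then for $n \ge 1$
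\[
  \Delta_n \le \bigg( 1 - \sqrt{\frac{n}{n + R^2}} \bigg)^n \Delta_0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Consider the steps made before termination. Put $\rho_k = \rho(x_k)$, $\delta_k = \Delta_k - \Delta_{k + 1}$ and
$r_k = \|x_{k + 1} - x_k\|$. By Lemma~\ref{Lem_Ratio} the maximum in \eqref{Residual} for $x = x_k$ is attained at
$x_{k + 1}$. Thus $\delta_k = \rho_k \sqrt{1 + r_k^2}$. Test the same maximum for $x = x_{k - 1}$ at $y = x_{k + 1}$. Since
$\chi$ is $1$-Lipschitz,
\[
  \delta_{k - 1} + \delta_k \le \rho_{k - 1} \chi(x_{k + 1} - x_{k - 1}) \le \delta_{k - 1} + \rho_{k - 1} r_k.
\]
Hence $\delta_k^2 / \rho_k^2 = 1 + r_k^2 \ge 1 + \delta_k^2 / \rho_{k - 1}^2$. Together with $\delta_0 \ge \rho_0$ this gives
\begin{equation} \label{Key}
  \frac{1}{\rho_k^2} \ge \frac{1}{\rho_{k - 1}^2} + \frac{1}{\delta_k^2}, \qquad
  \frac{1}{\rho_n^2} \ge \sum_{k = 0}^n \frac{1}{\delta_k^2} \ge \frac{(n + 1)^3}{\Delta_0^2}.
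\end{equation}
The last step is Jensen's inequality. For any $y$,
\[
  f(x_n) - f(y) \le \rho_n \chi(y - x_n) \le \rho_n \chi(y - x_0) + \sum_{k < n} \frac{\rho_n}{\rho_k} \delta_k.
\]
The right-hand side tends to zero by dominated convergence. This proves (i).

Restart the estimate of (i) at $x_n$. It gives
\[
  \Delta_{n + m} \le \sqrt{1 + R^2} \rho(x_{n + m}) \le \sqrt{1 + R^2} \Delta_n / (m + 1)^{3/2} \le \Delta_n / 2,
\]
which proves (ii).

In case (iii) we may suppose that $\Delta_n > 0$. By Lemma~\ref{Lem_Ratio},
$x_{k + 1} = x_k - (\delta_k / \rho_k^2) v_k$, where $v_k \in \partial f(x_{k + 1})$ and $\|v_k\| \le \rho_k$. Consequently
\[
  \|x_k - x^*\|^2 - \|x_{k + 1} - x^*\|^2 \ge r_k^2 + \frac{2 \delta_k \Delta_{k + 1}}{\rho_k^2}
  = \frac{\Delta_k^2 - \Delta_{k + 1}^2}{\rho_k^2} - 1,
\]
and $\|x_n - x^*\| \ge \Delta_n / \rho_{n - 1}$. Sum over $k < n$, apply \eqref{Key}, and change the order of summation:
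\[
  R^2 + n \ge \sum_{k < n} \frac{\Delta_k^2 - \Delta_{k + 1}^2}{\rho_k^2} + \frac{\Delta_n^2}{\rho_{n - 1}^2}
  \ge \sum_{k < n} \frac{\Delta_k^2}{\delta_k^2}.
\]
By Jensen's inequality the mean of the numbers $\delta_k / \Delta_k$, $k < n$, is at least $\sqrt{n / (n + R^2)}$. Apply
the inequality of arithmetic and geometric means to $\Delta_n / \Delta_0 = \prod_{k < n} (1 - \delta_k / \Delta_k)$.
\end{proof}

Let now $f$ be piecewise affine, with polyhedral $\underline{f}$ and $|J| = s$. Let $\theta$ be the smallest positive
value of $\dist(0, \partial F_j(y))^2$ over all $j$ and $y$. The proof in \cite{Dol} bounds the number of steps of the MGCD
by $s (\lfloor \Delta_0 / \min\{ \theta, 1 \} \rfloor + 1)$, with a possibly smaller $\theta$.

\begin{corollary}
For a piecewise affine function that is bounded below, Algorithm~\ref{Alg_Steep} stops at a global minimizer after at
most $s + (\Delta_0^2 / \theta)^{1/3}$ steps. Under the assumption of Theorem~\ref{Thm_Global}(ii) it also needs at most
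$s + m (1 + \max\{ 0, \log_2(\Delta_0 / \sqrt{\theta}) \})$ steps.
\end{corollary}

\begin{proof}
If $\rho(x_n)^2 < \theta$, then Lemma~\ref{Lem_Ratio}(b) shows that $x_{n + 1}$ minimizes $F_{j(n)}$. The index $j(n)$ is
then never chosen again, so there are at most $s$ such steps. The other steps are counted by
Theorem~\ref{Thm_Global} and the inequality $\rho(x_n) \le \Delta_n$.
\end{proof}

\begin{remark}
For finite $J$ an iteration requires one projection for each piece not yet discarded, as in the MGCD. For infinite $J$,
Step~3 is itself a global problem. The results above bound the number of iterations, not the running time.
\end{remark}

\subsection{Sharpness and comparison of the methods}

The next result shows that the exponents in Theorem~\ref{Thm_Global} cannot be improved, even for convex functions.

\begin{proposition}
Let $R > 0$ and $R^{2/3} \le n \le R^2 / 6$. There are a convex piecewise affine function, with $J$ a singleton, and a
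point $x_0$ within distance $R$ of a minimizer, for which the MGCD gives
$\Delta_n \ge \exp(- 5 n^{3/2} / R) \Delta_0$.
\end{proposition}

\begin{proof}
Put $r^2 = R / \sqrt{6n} \in [1, n / \sqrt{6}]$, $\omega = r^2 / (1 + r^2)$ and $q = \omega^2$. Define unit vectors by
$z_0 = e_0$ and $z_k = \omega z_{k - 1} + \sqrt{1 - \omega^2} e_k$, so that $\ip{z_i}{z_k} = \omega^{|i - k|}$. Let
\[
  x_k = r (z_1 + \ldots + z_k) \quad (0 \le k \le n), \qquad x^* = x_n + \frac{r \omega}{1 - \omega} z_n,
\]
and let $f = \max\{ 0, l_0, \ldots, l_n \}$, where
\[
  l_k(y) = q^k - (1 - q) q^{k - 1} \frac{\omega}{r} \ip{z_k}{y - x_k}.
\]
For $i > k$ one has $\ip{z_k}{x_i - x_k} = r \sum_{j = 1}^{i - k} \omega^j$. Since $\omega^{j + 1} \ge q^j$, this gives
$l_k(x_i) \le q^i$. For $x^*$ the sum becomes the whole series, so $l_k(x^*) \le 0$. For $i < k$ one has
$l_k(x_i) \le q^k + (1 - q) q^{k - 1} (k - i) \le q^i$. Hence $f(x^*) = 0$, $f(x_k) = q^k$ and
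$\nabla l_k \in \partial f(x_k)$. By Lemma~\ref{Lem_Ratio}(c) the MGCD moves from $x_{k - 1}$ to $x_k$.

The vector $(1 - \omega) x^* / r$ is the sum of the orthogonal vectors $z_1$ and $z_k - \omega z_{k - 1}$,
$2 \le k \le n$. Therefore
\[
  \|x^* - x_0\|^2 \le r^2 (1 + r^2)(1 + r^2 + 2n) \le 6 n r^4 = R^2.
\]
Finally, $\Delta_n / \Delta_0 = (1 + r^{-2})^{-2n} \ge \exp(- 2n / r^2)$, and $2 \sqrt{6} < 5$.
\end{proof}

Take $n \ge 3$ and $R = n^{3/2}$. In the convex case the distance to $x^*$ does not increase, as the proof of
Theorem~\ref{Thm_Global}(iii) shows. So
\[
  \rho(x_n) \ge \frac{\Delta_n}{\sqrt{1 + R^2}} \ge \frac{e^{-5}}{2} \cdot \frac{\Delta_0}{n^{3/2}}.
\]

We turn to the MCD and the original MGCD. Whenever their steps are defined, both reach a value not exceeding
$f(y_j(x_n))$ for the steepest index $j$. Hence $f(x_{n + 1}) \le f(x_n) - \rho(x_n)$. For every DC function that is
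bounded below it follows that
\begin{equation} \label{Slow}
  \min_{k \le n} \rho(x_k) \le \frac{\Delta_0}{n + 1}, \qquad
  \Delta_n \le \Big( 1 - \frac{1}{\sqrt{1 + R^2}} \Big)^n \Delta_0,
\end{equation}
the second estimate under the assumption of Theorem~\ref{Thm_Global}(ii). In the two examples below $\Delta_0$ and $R$
have order $s$. For $s$ steps the residual stays bounded away from zero and the error decreases by a constant amount per
step. So the order $1/n$ of the residual, and the order $R$ of the time needed to halve the error, are exact for both
methods.

\begin{example}[the MCD on a convex function]
Let
\[
  f(t, \xi) = |t| + \max\{ |\xi|, 3|\xi| - 2 \}, \qquad (t, \xi) \in \R^2,
\]
with $J$ a singleton. Take $x = (t, 1)$ with $t \le -4$. The point $y = (t + 2, 0)$ satisfies Lemma~\ref{Lem_Ratio}(c) with
$\delta = 3$ and the subgradient $(-1, 1/2)$. So $\rho(x) = 3 / \sqrt{6}$, and the search direction is $(2, -1)$. Along
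this ray $f$ has the unique minimizer $(t + 4, -1)$. By symmetry, the MCD started at $(-4s, 1)$ visits the points
$(4(n - s), (-1)^n)$, $n \le s$. The MGCD moves first to $(2 - 4s, 0)$ and then, by Lemma~\ref{Lem_Ratio}(c), to the
minimizer. Thus line search can replace two steps by arbitrarily many, on one fixed function of two variables.
\end{example}

\begin{example}[the original MGCD on a nonconvex function]
Let $J = \{ 0, \ldots, s \}$, $t \in \R$ and $\xi = (\xi^0, \ldots, \xi^s) \in \R^{s + 1}$. With $M = 9s + 2$ put
\begin{gather*}
  G_j(t) = \max\{ - t - 3, \ - 0.9 (j + t), \ t - 18 j \}, \\
  \underline{f}(t, \xi) = \max_{j \in J} \big( G_j(t) + \|\xi - 2 e_j\|_1 + M \xi^j \big), \qquad
  \overline{f}(t, \xi) = \min_{j \in J} (- M \xi^j).
\end{gather*}
Then $F_j(t, \xi) \ge G_j(t) + \|\xi - 2 e_j\|_1$. Since $|G_i - G_j| \le 18 s$, one has
$f(t, 2 e_j) = F_j(t, 2 e_j) = G_j(t)$. Also $\min G_j = G_j(9j) = - 9j$.

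Let $x_n = (9n, 2 e_n)$ with $n < s$. The indices $j \le n$ are discarded at $x_n$ by Lemma~\ref{Lem_Ratio}(a). For
$j = n + k$ with $k \ge 1$ and $y = (9n + q, 2 e_j)$ one has $\chi(y - x_n)^2 = 9 + q^2$ and
\[
  \delta = f(x_n) - F_j(y) = \min\{ 3 + q, \ 0.9 (k + q), \ 18 k - q \}.
\]
The condition of Lemma~\ref{Lem_Ratio}(c) holds for
\[
  (q, \delta) =  \begin{cases} (9, \ 9), & k = 1, \\ (4.5, \ 5.85), & k = 2, \\ (3, \ 5.4), & k = 3, \\ (3, \ 6), & k \ge 4. \end{cases}
\]
Indeed, in each case $- \delta q / (9 + q^2)$ is the slope of an active piece of $G_j$, and the other components of the
required subgradient are at most $2/3$ in absolute value. The largest decrease is obtained for $k = 1$. So the MGCD visits
$x_0, x_1, \ldots, x_s$ in turn, with $\Delta_n = 9 (s - n)$ and $\rho(x_n) \ge 9 / \sqrt{90}$ for $n < s$.
\end{example}

\section{Conclusions}

With accumulated hypodifferentials and a Wolfe line search, hypodifferential descent has the worst-case exponent
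\eqref{Gamma}. It attains the optimal rate of first-order methods for $\nu < 1/3$, and has the exact rate $n^{-3/2}$ for
convex functions with a Lipschitz gradient. With global codifferentials and the steepest choice of the concave piece,
codifferential descent minimizes every bounded below DC function globally, and its residual has the exact rate
$n^{-3/2}$. In the worst case the MGCD needs fewer steps than the MCD on convex functions, while on nonconvex functions
both are slower than the steepest version.

We do not know whether the logarithm at $\nu = 1/3$ is necessary. It also remains open how many linearizations must be
stored to retain the rate \eqref{Gamma}.

\end{document}
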